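\documentclass[review]{elsarticle}
\usepackage{geometry}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}
\biboptions{sort&compress}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{alg}{Algorithm}
\newdefinition{rmk}{Remark}
\newproof{pf}{Proof}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\begin{frontmatter}
\title{A short proof of the preconvergence formula for the randomized extended Kaczmarz method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we give a short proof of the formula of Zhang and Li for the
expected error of the randomized extended Kaczmarz (REK) method along the right
singular vectors of $A$. Earlier proofs first determine the mean of the auxiliary
sequence $z_k$ and then solve the inhomogeneous recursion that it drives. We need
neither step. If $x_k$ is the $k$th iterate and $x_\star=A^\dag b$, the means of
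the vectors $x_k-x_\star-sA^Tz_k$ obey a single homogeneous recursion, in which
the free parameter $s$ is merely shifted. The proof covers every real linear
system with $A\neq0$ and arbitrary initial vectors. We also prove the accompanying
mean square estimate and check the formula on an exactly solvable example.
\end{abstract}
\end{frontmatter}

\section{Introduction}
The Kaczmarz method \cite{Kaczmarz} approximates a solution of
\begin{equation}\label{system}
Ax=b,\qquad A\in\R^{m\times n},\quad b\in\R^m,
\end{equation}
by enforcing one equation at a time through an orthogonal projection.

For a consistent system of full column rank, Strohmer and Vershynin \cite{SV}
obtained a linear rate in mean square by drawing the rows with probabilities
proportional to their squared norms. This is the randomized Kaczmarz (RK) method.
For an inconsistent system, its iterates in general reach only a neighborhood of
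the least squares solution \cite{Needell}. The randomized extended Kaczmarz (REK)
method of Zouzias and Freris \cite{ZF} removes this limitation by means of a second
sequence $z_k$, which approximates the part of $b$ orthogonal to the range of $A$.
Du \cite{Du} later sharpened its analysis.

In 2017, Jiao, Jin and Lu \cite{JJL} explained the fast initial progress of the RK
method by separating large and small singular values. Steinerberger
\cite{Steinerberger} then computed the expected RK error along each right singular
vector. Zhang and Li \cite[Theorem 2]{ZL} gave the corresponding formula for the REK
method, which is our subject. Their proof uses a lemma on the evolution of $z_k$, an
auxiliary RK iterate, and expansions in both singular bases. The simplest earlier
proof that we know is due to Du, Si and Sun \cite[proof of Theorem 2]{DSS}, who had
derived the vector form of the formula on the way to a norm bound for a block
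method. They compute the mean of $z_k$ in closed form, insert it into the recursion
for the mean of $x_k$, and solve the resulting inhomogeneous recursion. Recently,
Gan and Wu \cite{GW} took the same route for doubly noisy systems.

In this paper, we prove the formula without solving for the mean of $z_k$ and
without solving an inhomogeneous recursion. The idea is to carry a multiple of
$A^Tz_k$ along with the error. Going back one iteration then multiplies the mean by
a fixed matrix and increases the multiple by a fixed amount. Going back $k$
iterations gives the formula.

Section \ref{sec2} fixes the notation and recalls the method. Section \ref{sec3}
contains the proofs, which rely on no result of the papers above. An example is
worked out in Section \ref{sec4}.

\section{Notations and preliminaries}\label{sec2}
We keep the notation of \cite{ZL}. The matrix $A\neq0$ has rows $A^{(i)}$, columns
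$A_{(j)}$, range $\mathcal R(A)$ and Frobenius norm $\|A\|_F$, and a vector $y$ has
entries $y^{(i)}$. The singular values are $\sigma_\ell(A)$, the least positive one
being $\sigma_r(A)$. A right singular vector $v_\ell$ satisfies
$A^TAv_\ell=\sigma_\ell^2(A)v_\ell$. The least squares solution of minimum norm is
$x_\star=A^\dag b$, and it satisfies the normal equations $A^TAx_\star=A^Tb$.

Algorithm \ref{alg1} is the version of the REK method studied in \cite{Du,ZL}. All
indices are drawn independently. Each iterate takes finitely many values, so all
expectations below exist.

\begin{alg}\label{alg1}
The REK method. Given $x_0\in\R^n$ and $z_0\in\R^m$, repeat for $k=1,2,\ldots$:
\begin{enumerate}
\item Draw a column index $j$ with probability $\|A_{(j)}\|_2^2/\|A\|_F^2$ and put
\[
z_k=z_{k-1}-\frac{A_{(j)}^Tz_{k-1}}{\|A_{(j)}\|_2^2}A_{(j)}.
\]
\item Draw a row index $i$ with probability $\|A^{(i)}\|_2^2/\|A\|_F^2$ and put
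\[
x_k=x_{k-1}-\frac{A^{(i)}x_{k-1}-b^{(i)}+z_k^{(i)}}{\|A^{(i)}\|_2^2}(A^{(i)})^T.
\]
\end{enumerate}
\end{alg}

We use the abbreviations
\[
e_k=x_k-x_\star,\qquad \alpha=1/\|A\|_F^2,\qquad M=I-\alpha A^TA.
\]

\section{Convergence analysis}\label{sec3}
We begin with an identity for a single iteration.

\begin{lem}\label{lem1}
For every $k\geq1$ and every $s\in\R$,
\begin{equation}\label{shift}
\E[e_k-sA^Tz_k]=M\,\E[e_{k-1}-(s+\alpha)A^Tz_{k-1}].
\end{equation}
\end{lem}

\begin{pf}
The index $i$ is independent of $(x_{k-1},z_k)$, and $j$ is independent of
$z_{k-1}$. When an update is averaged over its index, the probability cancels the
denominator and leaves the factor $\alpha$. Since $\sum_i y^{(i)}(A^{(i)})^T=A^Ty$
and $\sum_jA_{(j)}A_{(j)}^T=AA^T$, with no contribution from zero rows or columns,
we get
\begin{equation}\label{mean}
\E[x_k]=\E[x_{k-1}-\alpha A^T(Ax_{k-1}-b+z_k)],\qquad
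\E[z_k]=\E[z_{k-1}-\alpha AA^Tz_{k-1}].
\end{equation}
Using the first equation with $A^Tb=A^TAx_\star$, and then the second multiplied by
$A^T$, we find
\[
\E[e_k-sA^Tz_k]=\E[Me_{k-1}-(s+\alpha)A^Tz_k]
=\E[Me_{k-1}-(s+\alpha)MA^Tz_{k-1}],
\]
which is (\ref{shift}).\qed
\end{pf}

The main theorem of \cite{ZL} follows. The conditions $x_0\in\mathcal R(A^T)$ and
$z_0\in b+\mathcal R(A)$ imposed there are not needed.

\begin{thm}\label{thm2}
Run Algorithm \ref{alg1} from any $x_0\in\R^n$ and $z_0\in\R^m$. For every $k\geq1$
and every right singular vector $v_\ell$ of $A$,
\begin{equation}\label{main}
\E[\langle x_k-x_\star,v_\ell\rangle]
=\Big(1-\frac{\sigma_\ell^2(A)}{\|A\|_F^2}\Big)^k
\Big(\langle x_0-x_\star,v_\ell\rangle
-\frac{k}{\|A\|_F^2}\langle A^Tz_0,v_\ell\rangle\Big).
\end{equation}
\end{thm}

\begin{pf}
Apply (\ref{shift}) at the iterations $k,k-1,\ldots,1$ with
$s=0,\alpha,\ldots,(k-1)\alpha$, respectively. This gives
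\begin{equation}\label{vector}
\E[e_k]=M^k(e_0-k\alpha A^Tz_0).
\end{equation}
As $M$ is symmetric and $Mv_\ell=(1-\alpha\sigma_\ell^2(A))v_\ell$, the inner
product of (\ref{vector}) with $v_\ell$ is (\ref{main}).\qed
\end{pf}

\begin{rmk}\label{rmk1}
The averages (\ref{mean}) are standard. They rest on the cancellation introduced in
\cite{SV}, and they are also the starting point of \cite{DSS,ZL}. The
simplification lies in what follows them. To reach (\ref{vector}), the proof in
\cite{DSS} uses three statements about $k$ iterations:
\begin{enumerate}
\item[(a)] the closed form $\E[z_k]=(I-\alpha AA^T)^kz_0$;
\item[(b)] the relation $A^T(I-\alpha AA^T)^k=M^kA^T$;
\item[(c)] the solution of the recursion $\E[e_k]=M\E[e_{k-1}]-\alpha M^kA^Tz_0$.
\end{enumerate}
Here all three are replaced by iterating the one identity (\ref{shift}).
Algebraically, that identity says that the mean iteration acts on the pair
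$(e_k,A^Tz_k)$ as $M$ times a shear. The linear growth of the powers of a shear, or
of a $2\times2$ Jordan block, is classical. It is used in \cite{ALM} for the RK
method with momentum.
\end{rmk}

\begin{rmk}\label{rmk2}
The shorter argument loses no generality, because it uses the algorithm only through
(\ref{mean}). Suppose that both corrections in iteration $t$ are multiplied by a
deterministic stepsize $\omega_t$. Then $\alpha$ becomes $\alpha\omega_t$ in that
iteration, and the same proof gives
\[
\E[e_k]=\Big(\prod_{t=1}^k(I-\alpha\omega_tA^TA)\Big)
\big(e_0-\alpha(\omega_1+\cdots+\omega_k)A^Tz_0\big).
\]
The block method of \cite{DSS} has these same averages with a constant stepsize, so
it is covered as well.
\end{rmk}

\begin{rmk}\label{rmk3}
For the usual start $x_0=0$, $z_0=b$, we have $A^Tz_0=-A^TAe_0$. With
$p_\ell=\alpha\sigma_\ell^2(A)\in[0,1]$, formula (\ref{main}) becomes
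\begin{equation}\label{filter}
\E[\langle e_k,v_\ell\rangle]=(1+kp_\ell)(1-p_\ell)^k\langle e_0,v_\ell\rangle.
\end{equation}
The function $(1+kp)(1-p)^k$ has derivative $-k(k+1)p(1-p)^{k-1}\leq0$ on $[0,1]$.
Thus, at every iteration, the mean error has been damped more along the singular
vectors with larger singular values. This is the preconvergence effect. The term
$kp_\ell$ is present even when (\ref{system}) is consistent, so the reduction to the
RK formula in \cite[Remark 2]{ZL} needs a further hypothesis, such as $A^Tz_0=0$.
\end{rmk}

For completeness, we also prove the second result of Zhang and Li
\cite[Theorem 3]{ZL}, for which they refer to an argument in \cite{Du}. The proof
below is the orthogonality argument of \cite{ZF,Du}, written without the auxiliary
iterate. Put
\[
w_k=z_k-(b-Ax_\star),\qquad \rho=1-\alpha\sigma_r^2(A).
\]

\begin{thm}\label{thm3}
Run Algorithm \ref{alg1} from any $x_0\in\R^n$ and $z_0\in b+\mathcal R(A)$. For
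every $k\geq1$,
\begin{equation}\label{square}
\E[\|e_k\|_2^2]\leq\alpha\rho^k\|w_0\|_2^2
+\E\Big[\Big(1-\alpha\Big\|A\frac{e_{k-1}}{\|e_{k-1}\|_2}\Big\|_2^2\Big)
\|e_{k-1}\|_2^2\Big],
\end{equation}
where the quantity in the last expectation is read as $0$ when $e_{k-1}=0$.
\end{thm}

\begin{pf}
If $y'-y$ is a multiple of $a\neq0$, then $y$ and $y'$ have the same component
orthogonal to $a$, and hence
\[
\|y'\|_2^2=\|y\|_2^2+\frac{\langle a,y'\rangle^2-\langle a,y\rangle^2}{\|a\|_2^2}.
\]
Apply this to $(y,y',a)=(e_{k-1},e_k,(A^{(i)})^T)$, where the row update gives
$A^{(i)}e_k=-w_k^{(i)}$. Apply it also to $(w_{k-1},w_k,A_{(j)})$, where the normal
equations and the column update give $A_{(j)}^Tw_k=A_{(j)}^Tz_k=0$. Averaging over
$i$ and $j$, respectively, yields
\begin{align}
\E[\|e_k\|_2^2]&\leq\E[\|e_{k-1}\|_2^2-\alpha\|Ae_{k-1}\|_2^2]
+\alpha\E[\|w_k\|_2^2],\label{estep}\\
\E[\|w_k\|_2^2]&=\E[\|w_{k-1}\|_2^2-\alpha\|A^Tw_{k-1}\|_2^2]
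\leq\rho\,\E[\|w_{k-1}\|_2^2].\label{wstep}
\end{align}
In (\ref{estep}), the sum of $(w_k^{(i)})^2$ over the nonzero rows was bounded by
$\|w_k\|_2^2$. In (\ref{wstep}), we used $\|A^Tw\|_2\geq\sigma_r(A)\|w\|_2$ for
$w\in\mathcal R(A)$. This applies because $w_0=z_0-b+Ax_\star\in\mathcal R(A)$ and
each update adds a multiple of a column. By (\ref{wstep}),
$\E[\|w_k\|_2^2]\leq\rho^k\|w_0\|_2^2$, and (\ref{estep}) then gives
(\ref{square}).\qed
\end{pf}

\begin{rmk}\label{rmk4}
The shift of Lemma \ref{lem1} also works in mean square. If, in addition,
$x_0\in\mathcal R(A^T)$, then every $e_k$ lies in $\mathcal R(A^T)$, so
$\|Ae_k\|_2\geq\sigma_r(A)\|e_k\|_2$. For $s\geq0$, (\ref{estep}) and (\ref{wstep})
therefore give
\[
\E[\|e_k\|_2^2+s\|w_k\|_2^2]
\leq\rho\,\E[\|e_{k-1}\|_2^2+(s+\alpha)\|w_{k-1}\|_2^2].
\]
Iterating from $s=0$ recovers the bound
$\E[\|e_k\|_2^2]\leq\rho^k(\|e_0\|_2^2+k\alpha\|w_0\|_2^2)$ of Du \cite{Du}.
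\end{rmk}

\section{Numerical example}\label{sec4}
We close with an example in which the expected error can be found by direct
counting, independently of Section \ref{sec3}. Let
\[
A=\begin{bmatrix}2&0\\0&1\\0&0\end{bmatrix},\qquad
b=\begin{bmatrix}2\\1\\\beta\end{bmatrix},\qquad x_0=0,\qquad z_0=b.
\]
The system is consistent exactly when $\beta=0$. For every $\beta$, we have
$x_\star=(1,1)^T$, and $v_1,v_2$ are the coordinate vectors. Row $\ell$ and column
$\ell$ are each drawn with probability $p_\ell$, where $p_1=4/5$ and $p_2=1/5$.

Drawing column $\ell$ sets the $\ell$th entry of $z$ to zero for good. Drawing row
$\ell$ sets the $\ell$th entry of $x$ to $1$ if this has already happened, and leaves
it at $0$ otherwise. So $e_k^{(\ell)}$ equals $-1$ on the following $k+1$ disjoint
events and $0$ elsewhere. The first is that column $\ell$ is not drawn in the first
$k$ iterations, which has probability $(1-p_\ell)^k$. The others are that column
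$\ell$ is first drawn in iteration $t\in\{1,\ldots,k\}$ and row $\ell$ is not drawn
in iterations $t,\ldots,k$. Each of these has probability
\[
(1-p_\ell)^{t-1}p_\ell\,(1-p_\ell)^{k-t+1}=p_\ell(1-p_\ell)^k.
\]
Hence $\E[e_k^{(\ell)}]=-(1+kp_\ell)(1-p_\ell)^k$ for every $\beta$, in agreement
with (\ref{filter}). For instance, $e_0=-(1,1)^T$ and
$\E[e_5]=-(0.0016,\,0.65536)^T$. After five iterations, the mean error is already
almost parallel to $v_2$, which belongs to the smaller singular value.

\end{document}
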